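\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Zad}{\mathcal{Z}_{ad}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\adn}[1]{\left|#1\right|_{ad}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Universal Approximation for Multi-Input Neural Operators\\
with Application to Optimization under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
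Optimization under uncertainty calls for surrogates whose values and design
derivatives are accurate uniformly over the designs and in the mean over an
unbounded random parameter. Gong, Luo, O'Leary-Roseberry, Nicholson, and Ghattas
proved that reduced basis neural operators with GELU activation are universal in
this sense. We give a one-page proof of their theorem. The first hidden layer
clips the coefficients of the random parameter and passes the design through
unchanged. The rest of the network then sees only a compact set, and the cost of
clipping is paid with the Lipschitz constant of the target operator. The only
result of approximation theory that we assume is the Weierstrass theorem. The
argument also moves the supremum over designs inside the expectation, and it
needs two hidden layers instead of three. We include a complete derivation of the
resulting guarantee for optimal designs.
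\end{abstract}
\end{frontmatter}

\section{Introduction}

In shape optimization under uncertainty (OUU), the state $u(m,z)$ of a physical
system depends on a random parameter $m\sim\mu$ and on a design $z$. Given a
quantity of interest $Q$ and a penalty $\cP$, the risk-neutral design problem is
\begin{equation}\label{eq:ouu}
  \min_{z\in\Zad}\ \cJ(z):=\bE_{m\sim\mu}\,[Q(u(m,z),m,z)]+\cP(z).
\end{equation}
Each evaluation of $u$ typically costs a PDE solve, so one would like to replace
$u$ by a neural operator $u_\theta$. Stationary points remain accurate if both $u$
and $D_zu$ are approximated in $L^p_\mu$, uniformly in $z$. The main approximation
theorem of Gong et al.\ \cite[Theorem 3.1]{gong} states that reduced basis neural
operators (RBNOs) can achieve this.

\paragraph{Analytical challenges}
Three things separate this theorem from classical universal approximation.
\begin{enumerate}
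\item \emph{Unbounded inputs.} A network fitted on a compact set is uncontrolled
on the tails of $\mu$.
\item \emph{Mixed norms.} Errors integrated in $m$ must be small for all designs
at once.
\item \emph{Infinite dimensions.} Both the parameter and the state must be
truncated.
\end{enumerate}
The proof in \cite[Appendix C]{gong} fits a bounded network on a ball and then
suppresses it far from the ball. This takes further networks that emulate a norm,
a cutoff function, and a product, followed by value and derivative estimates in
three regions. Dini's theorem supplies uniformity in $z$, and the truncation
errors are treated separately. In all, that proof uses nine lemmas and an
intermediate theorem, and occupies about eleven pages.

We reverse the order of the construction. Before any fitting, we replace $m$ by a
point $\widehat m$ in a finite-dimensional cube, whose coordinates one GELU layer
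computes \emph{exactly}. We then fit $u$ on that cube. The resulting error is at
most
\[
  \kappa\,\|m-\widehat m\|+\epsilon/2
  \qquad\text{for every $m$ and every admissible $z$,}
\]
where $\kappa$ is a Lipschitz constant of the target $(u,D_zu)$. The fitted
network is never evaluated outside the set on which it is accurate, so its growth
is irrelevant. The bound does not involve $z$, so uniformity is automatic. The
single term $\|m-\widehat m\|$ accounts for both the tails and the input
truncation.

\subsection{Contributions}
\begin{itemize}
\item[(C1)] \emph{A short proof of universal approximation.}
We prove \cite[Theorem 3.1]{gong} from two elementary lemmas, one of which is the
classical theorem on compact sets. Both are proved here, and no result of
\cite{gong} is used.
\item[(C2)] \emph{A stronger statement from the same argument.}
Theorem~\ref{thm:ua} bounds the expectation of the worst error over designs. It
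holds for all $1\le p<\infty$, needs no Lipschitz condition in $z$, and uses two
hidden layers where the construction in \cite{gong} uses three.
\end{itemize}
For completeness we also derive the guarantee for optimal designs,
\cite[Theorem 3.2]{gong}. That deduction is a condensed form of the standard
argument given in \cite{gong}, and we claim no new idea in it.

\subsection{Related Work}

\paragraph{Approximation of functions and their derivatives}
Density of shallow networks in $C^1$ on compact sets is classical
\cite{hornik,pinkus}. The proof in \cite{gong} invokes
\cite[Theorem 4.1]{pinkus} twice. We need it once, and we recall its proof by
differentiation in the weights, as in \cite{leshno,pinkus}. Neufeld and Schmocker
\cite{neufeld} prove density in weighted $C^k$ spaces on unbounded Euclidean
domains. Their theorem offers another way to handle the tails, but it rests on
Hahn--Banach separation, a weighted Riesz representation theorem, and a
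distributional Tauberian argument.

\paragraph{Derivative-informed operator learning}
Universal approximation with derivatives was established for RBNOs under Gaussian
measures by Luo et al.\ \cite{luo}, and for Fourier neural operators by Yao et
al.\ \cite{yao}, whose cutoff argument is the one adapted in \cite{gong}. More
recently, de Feo \cite{defeo} treated encoder--decoder architectures on Banach
spaces, both on compact sets and in weighted Sobolev norms. Schmocker and
Teichmann \cite{schmocker} treated infinite-dimensional weighted manifolds by
means of a weighted Nachbin theorem. These last two works develop much more
general theories than the present statement requires.

\paragraph{Clipping}
Clipping is a known device. Lanthaler, Mishra, and Karniadakis \cite{lanthaler}
clip the outputs of DeepONets, and a clipping function also appears in
\cite[Lemma D.2]{yao}. The closest precedent is the work of Yakovlev and Puchkin
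\cite{yakovlev}, who clip the \emph{inputs} of GELU networks to keep their
derivatives globally bounded. Our function $c_n$ is an unscaled version of the one
in their Lemma 3.5. What we add is the observation that clipping the basis
coefficients, and charging the error to the target operator, replaces the cutoff
construction, the tail estimates, and the input truncation of \cite{gong} in one
step.

\subsection{Layout of the Paper}
Section~\ref{sec:formulation} fixes the assumptions and the architecture.
Section~\ref{sec:results} states the two theorems, and
Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:ua} contains the whole
proof of the approximation theorem. Appendix~\ref{app:ouu} treats the optimization
error.

\section{Formulation}\label{sec:formulation}

\subsection{Notation and Assumptions}
Let $\cM$ and $\cU$ be real separable Hilbert spaces and let $\cZ=\bR^{d_z}$. Fix a
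nonempty compact set $\Zad$ inside an open set $\cB\subset\cZ$. We write
$\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $\bE$ for the expectation over
$m\sim\mu$. On $C^1(\cB;\cU)$ we use the seminorm
\[
  \adn{w}:=\max_{z\in\Zad}\big(\|w(z)\|_{\cU}+\|D_zw(z)\|_{\HS}\big).
\]
If $v\in C^1(\cM\times\cB;\cU)$, then $m\mapsto\adn{v(m,\cdot)}$ is a supremum of
continuous functions, and is therefore Borel measurable.

\begin{assumption}\label{ass:u}
The Borel probability measure $\mu$ on $\cM$ satisfies $\bE\|m\|_{\cM}^p<\infty$,
where $1\le p<\infty$. The operator $u$ belongs to $C^1(\cM\times\cB;\cU)$, and
there is $\kappa>0$ such that, for all $m,m'\in\cM$ and $z\in\cB$,
\begin{equation}\label{eq:lip}
  \|u(m,z)-u(m',z)\|_{\cU}+\|D_zu(m,z)-D_zu(m',z)\|_{\HS}
  \le\kappa\,\|m-m'\|_{\cM}.
\end{equation}
\end{assumption}

This is implied by \cite[Assumption 2.1]{gong}, with $\kappa$ the sum of the two
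Lipschitz constants there. The next assumption is \cite[Assumption 2.2]{gong}, and
is needed only for optimization.

\begin{assumption}\label{ass:Q}
The function $Q$ belongs to $C^2(\cU\times\cM\times\cB;\bR)$. There is $L>0$ such
that, for all $(m,z)\in\cM\times\cB$, the maps $D_uQ(\cdot,m,z)$ and
$D_{uz}Q(\cdot,m,z)$ are $L$-Lipschitz in operator norm, and $Q$, $D_uQ$, $D_zQ$,
$D_{uz}Q$ have norm at most $L$ at $(0,m,z)$.
\end{assumption}

\subsection{Reduced Basis Architectures}
The GELU activation is $\sigma(t)=tN(t)$, where $N$ is the standard normal
distribution function. It is smooth and is not a polynomial. From $N(t)+N(-t)=1$
and $\sigma'(t)=N(t)+tN'(t)$ we get
\begin{equation}\label{eq:gelu}
  \sigma(t)-\sigma(-t)=t,\qquad |\sigma'|\le2,\qquad
  \lim_{t\to-\infty}\sigma'(t)=0,\qquad \lim_{t\to\infty}\sigma'(t)=1.
\end{equation}
Scalar functions act on vectors componentwise. A GELU network with $k$ hidden
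layers is a map $A_k\circ\sigma\circ A_{k-1}\circ\dots\circ\sigma\circ A_0$, where
the $A_j$ are affine maps between Euclidean spaces.

Fix arbitrary orthonormal bases $\{\psi_i\}$ of $\cM$ and $\{\phi_i\}$ of $\cU$,
and arbitrary shifts $b_m\in\cM$ and $b_u\in\cU$. For $x\in\bR^r$ put
$\bPsi_rx=\sum_{i\le r}x_i\psi_i$ and $\bPhi_rx=\sum_{i\le r}x_i\phi_i$, so that
the adjoints return the first $r$ coefficients. (In a finite-dimensional space,
the number of coefficients is capped at the dimension.) An RBNO is an operator
\begin{equation}\label{eq:rbno}
  u_\theta(m,z)=\bPhi_{r_u}\,g_\theta\big(\bPsi_{r_m}^*(m-b_m),z\big)+b_u,
\end{equation}
where $g_\theta:\bR^{r_m}\times\bR^{d_z}\to\bR^{r_u}$ is a GELU network.

\section{Universal Approximation Results}\label{sec:results}

\begin{theorem}[Universal approximation]\label{thm:ua}
Let Assumption~\ref{ass:u} hold. For every $\epsilon>0$ there are ranks $r_m,r_u$
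and a GELU network $g_\theta$ with two hidden layers for which the RBNO
\eqref{eq:rbno} satisfies
\begin{equation}\label{eq:strong}
  \bE\,\adn{u(m,\cdot)-u_\theta(m,\cdot)}^p\le\epsilon^p.
\end{equation}
In particular,
\begin{equation}\label{eq:weak}
  \sup_{z\in\Zad}\Big(\bE\,\|u(m,z)-u_\theta(m,z)\|_{\cU}^p
  +\bE\,\|D_zu(m,z)-D_zu_\theta(m,z)\|_{\HS}^p\Big)\le\epsilon^p.
\end{equation}
\end{theorem}

Inequality \eqref{eq:weak} is the conclusion of \cite[Theorem 3.1]{gong}. The proof
is in Appendix~\ref{app:ua}.

For the application to OUU, let $\cJ_\theta$ be the objective \eqref{eq:ouu} with
$u_\theta$ in place of $u$. We call $z^\dagger\in\Zad$ \emph{stationary} for
$\cJ_\theta$ if $D\cJ_\theta(z^\dagger)(z-z^\dagger)\ge0$ for all $z\in\Zad$.

\begin{theorem}[Accuracy of surrogate designs]\label{thm:ouu}
Let Assumptions~\ref{ass:u} and~\ref{ass:Q} hold with $p\ge2$, and let $\Zad$ be
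convex. Suppose that $\cJ\in C^1(\cB;\bR)$ and that, for some $\lambda>0$,
\begin{equation}\label{eq:convex}
  \cJ(z')\ge\cJ(z)+D\cJ(z)(z'-z)+\tfrac{\lambda}{2}\|z'-z\|^2
  \qquad\text{for all } z,z'\in\Zad.
\end{equation}
Let $z^\star$ be the minimizer of $\cJ$ on $\Zad$. For every $\epsilon>0$ there is
an RBNO \eqref{eq:rbno} such that $\cJ_\theta\in C^1(\cB;\bR)$ and every
stationary point $z^\dagger$ of $\cJ_\theta$ satisfies
\[
  \|z^\dagger-z^\star\|\le\epsilon,\qquad
  \cJ(z^\dagger)-\cJ(z^\star)\le\epsilon^2.
\]
\end{theorem}

This recovers \cite[Theorem 3.2]{gong}. The proof is in Appendix~\ref{app:ouu}.

\section{Conclusions}\label{sec:conclusions}
For operators that satisfy \eqref{eq:lip}, universal approximation in the mixed
norm of OUU reduces to approximation on a compact set by one explicit hidden
layer. The reduction is short because this layer alters only the variable that is
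integrated, and leaves intact the variable that is differentiated. As in
\cite{gong}, the result is qualitative: it gives no bound on the ranks or the
width, and it does not address $D_mu$.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Universal Approximation}\label{app:ua}

\subsection{Approximation on Compact Sets}
Give $C^1(\bR^d)$ the topology of locally uniform convergence of functions and
their first derivatives. The Weierstrass theorem states that polynomials are dense
in this space \cite[Chapter 15]{treves}. The first lemma is the classical
consequence for networks \cite[Theorem 4.1]{pinkus}, written for maps into $\cU$.

\begin{lemma}[Compact sets]\label{lem:compact}
Let $K$ be a compact subset of an open set $O\subset\bR^d$, let
$f\in C^1(O;\cU)$, and let $\delta>0$. There are a rank $r$ and a GELU network
$h:\bR^d\to\bR^r$ with one hidden layer such that
\[
  \|f-\bPhi_rh\|_{\cU}+\|D(f-\bPhi_rh)\|_{\HS}\le\delta\quad\text{on }K.
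\]
\end{lemma}

\begin{proof}
The values on $K$ of $f$ and of its $d$ partial derivatives form a compact subset
of $\cU$. The projections $\bPhi_r\bPhi_r^*$ are contractions converging pointwise
to the identity, so they converge uniformly on this subset. It therefore suffices
to approximate finitely many coordinates $\langle f,\phi_i\rangle$ and to place the
resulting networks side by side. After multiplication by a function in
$C_c^\infty(O)$ that equals $1$ near $K$, each coordinate lies in $C^1(\bR^d)$.

Let $V\subset C^1(\bR^d)$ be the closed linear span of the functions
$\xi\mapsto\sigma(w\cdot\xi+b)$, with $w\in\bR^d$ and $b\in\bR$. For a smooth
function of $(w,\xi)$, difference quotients in $w$ converge in $C^1(\bR^d)$. By
induction on $|\alpha|$, the space $V$ thus contains
$\partial_w^\alpha\,\sigma(w\cdot\xi+b)=\xi^\alpha\sigma^{(|\alpha|)}(w\cdot\xi+b)$
for every multi-index $\alpha$ and all $w,b$. Since $\sigma$ is not a polynomial,
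we may take $w=0$ and $b$ with $\sigma^{(|\alpha|)}(b)\ne0$. Hence $V$ contains
every monomial, and $V=C^1(\bR^d)$.
\end{proof}

\subsection{Clipping the Coefficients}

\begin{lemma}[Clipping]\label{lem:clip}
For integers $n\ge1$, define
\[
  c_n(t):=\sigma(t+n)-\sigma(t-n)-n,\qquad T_n(m):=\bPsi_n\,c_n(\bPsi_n^*m).
\]
Then $|c_n|\le5n$. For every $m\in\cM$, we have
$\|m-T_n(m)\|_{\cM}\le5\|m\|_{\cM}$, and $T_n(m)\to m$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:gelu}, $|c_n|\le5n$, $c_n(0)=0$, $|c_n'|\le4$, and $c_n'\to1$
pointwise. Integrating from $0$ to $t$ gives $|c_n(t)|\le4|t|$ and $c_n(t)\to t$.
So the $i$th coefficient of $m-T_n(m)$ has modulus at most
$5|\langle m,\psi_i\rangle|$ and tends to $0$. Parseval's identity and dominated
convergence for series finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ua}}

\begin{proof}
\emph{Clipping.} For $m\in\cM$ put
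\[
  \widehat x:=c_n\big(\bPsi_n^*(m-b_m)\big)\in[-5n,5n]^n,\qquad
  \widehat m:=b_m+\bPsi_n\widehat x.
\]
By Lemma~\ref{lem:clip} applied to $m-b_m$, the distance $\|m-\widehat m\|_{\cM}$
tends to $0$ as $n\to\infty$ and is bounded by $5\|m-b_m\|_{\cM}\in L^p_\mu$. By
dominated convergence we can fix $n$ such that
\begin{equation}\label{eq:n}
  \kappa\,\big(\bE\|m-\widehat m\|_{\cM}^p\big)^{1/p}\le\epsilon/2.
\end{equation}

\emph{Fitting.} Apply Lemma~\ref{lem:compact} with $\delta=\epsilon/2$ to
\[
  f(x,z):=u(b_m+\bPsi_nx,z)-b_u,\qquad
  O=\bR^n\times\cB,\qquad K=[-5n,5n]^n\times\Zad,
\]
to obtain $r$ and $h$. Set $r_m=n$, $r_u=r$, and
\[
  g_\theta(x,z):=h(c_n(x),z).
\]
Since $z=\sigma(z)-\sigma(-z)$, the map $(x,z)\mapsto(c_n(x),z)$ is a GELU network
with one hidden layer. Its last affine map merges with the first affine map of
$h$, so $g_\theta$ is a GELU network with two hidden layers.

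\emph{Error.} For all $m\in\cM$ and $z\in\cB$, the RBNO \eqref{eq:rbno} satisfies
\[
  u(\widehat m,z)-u_\theta(m,z)=(f-\bPhi_rh)(\widehat x,z).
\]
The point $\widehat x$ lies in $[-5n,5n]^n$ and does not depend on $z$. Hence
$\adn{u(\widehat m,\cdot)-u_\theta(m,\cdot)}\le\epsilon/2$, and \eqref{eq:lip}
gives
\[
  \adn{u(m,\cdot)-u_\theta(m,\cdot)}\le\kappa\,\|m-\widehat m\|_{\cM}+\epsilon/2
  \qquad\text{for every }m\in\cM.
\]
Taking $L^p_\mu$ norms and using \eqref{eq:n} proves \eqref{eq:strong}. Finally,
\eqref{eq:weak} follows because $a^p+b^p\le(a+b)^p$ for $a,b\ge0$.
\end{proof}

\section{Optimization Error}\label{app:ouu}

\subsection{Derivative Error of the Objective}
For an operator $v$, write $F_v(z):=\bE\,[Q(v(m,z),m,z)]$.

\begin{lemma}[Gradient error]\label{lem:grad}
Let Assumptions~\ref{ass:u} and~\ref{ass:Q} hold with $p\ge2$, and let $u_\theta$
be an RBNO. Then $F_u,F_{u_\theta}\in C^1(\cB;\bR)$. There is a constant $C$,
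independent of $u_\theta$, such that for $0<\delta\le1$,
\[
  \bE\,\adn{u(m,\cdot)-u_\theta(m,\cdot)}^2\le\delta^2
  \quad\Longrightarrow\quad
  \sup_{z\in\Zad}\|DF_u(z)-DF_{u_\theta}(z)\|\le C\delta.
\]
\end{lemma}

\begin{proof}
We suppress the arguments $(m,z)$ of $Q$. For $y=(w,A)\in\cU\times\HS(\cZ,\cU)$ put
\[
  \|y\|:=\|w\|_{\cU}+\|A\|_{\HS},\qquad G(y):=D_uQ(w)A+D_zQ(w).
\]
By Assumption~\ref{ass:Q}, both $D_uQ(w)$ and $D_{uz}Q(w)$ have norm at most
$L(1+\|w\|)$. For $y'=(w',A')$, the triangle and mean value inequalities give
\begin{align}
  \|G(y)-G(y')\|
  &\le L\|w-w'\|\,\|A\|_{\HS}+L(1+\|w'\|)\|A-A'\|_{\HS}\nonumber\\
  &\qquad+L(1+\|w\|+\|w'\|)\|w-w'\|\nonumber\\
  &\le L(1+\|y\|+\|y'\|)\,\|y-y'\|.\label{eq:G}
\end{align}
Comparison with $y'=0$ shows that $\|G(y)\|\le L(1+\|y\|)^2$. The mean value
inequality gives the same bound for $|Q(w)|$.

For $v\in\{u,u_\theta\}$, the pair $y_v:=(v,D_zv)$ is bounded by a multiple of
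$1+\|m\|_{\cM}$, locally uniformly in $z\in\cB$. For $u$ this follows from
\eqref{eq:lip} with $m'=0$. For $u_\theta$ it holds because a GELU network has
bounded first derivatives. Thus $Q(v(m,z),m,z)$ and its $z$-derivative $G(y_v)$
are continuous and are dominated, locally in $z$, by a multiple of the integrable
function $(1+\|m\|_{\cM})^2$. It follows that $F_v$ is $C^1$ with
$DF_v=\bE\,G(y_v)$.

Let $a(m):=\adn{u(m,\cdot)}$, which lies in $L^2_\mu$, and let
$e(m):=\adn{u(m,\cdot)-u_\theta(m,\cdot)}$. On $\Zad$, \eqref{eq:G} and the
Cauchy--Schwarz inequality yield
\[
  \|DF_u-DF_{u_\theta}\|\le L\,\bE\,[(1+2a+e)\,e]
  \le2L\big(1+\|a\|_{L^2_\mu}\big)\,\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ouu}}

\begin{proof}
Let $\eta:=\epsilon\min\{\lambda,\sqrt{2\lambda}\}$. By Theorem~\ref{thm:ua} with
exponent $2$ and Lemma~\ref{lem:grad}, there is an RBNO for which
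$\cJ_\theta=\cJ-F_u+F_{u_\theta}$ is $C^1$ and $\|D\cJ-D\cJ_\theta\|\le\eta$ on
$\Zad$. Let $z^\dagger$ be stationary for $\cJ_\theta$, and put
$s:=\|z^\dagger-z^\star\|$. Optimality of $z^\star$ and stationarity of
$z^\dagger$ give
\[
  D\cJ(z^\star)(z^\dagger-z^\star)\ge0,\qquad
  D\cJ_\theta(z^\dagger)(z^\dagger-z^\star)\le0.
\]
Using \eqref{eq:convex} first at $z=z^\star$ and then at $z=z^\dagger$, we obtain
\[
  \tfrac{\lambda}{2}s^2\le\cJ(z^\dagger)-\cJ(z^\star)
  \le D\cJ(z^\dagger)(z^\dagger-z^\star)-\tfrac{\lambda}{2}s^2
  \le\eta s-\tfrac{\lambda}{2}s^2.
\]
Comparing the two ends gives $s\le\eta/\lambda\le\epsilon$. The right end is at
most $\eta^2/(2\lambda)\le\epsilon^2$, which bounds the optimality gap.
\end{proof}

\end{document}
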